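\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{Communication cost of classically simulating entanglement of unbounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two bits of communication and shared randomness reproduce the correlator of
two-outcome measurements on any bipartite quantum state. The full distribution
of the outcomes can be simulated at a dimension-independent cost only if an
error is allowed. We determine this cost up to universal constant factors. For
$m_A,m_B\ge2$ outcomes, states of unrestricted dimension and a total variation
error $\epsilon$ below a universal constant, it is $\Theta(m_Am_B/\epsilon^2)$
bits in the worst case and $\Theta(m_Am_B/\epsilon)$ bits on average, with or
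without interaction. For an entanglement-assisted channel of $n$ qubits followed
by an $m$-outcome measurement, $m_Am_B$ is replaced by $4^nm$. We also show that
the largest classical communication complexity of a partial Boolean function
computable with $n$ qubits and unlimited entanglement is $\Theta(4^n)$, with
bounded error in both models. The method yields a general principle. A finite
resource, such as a bounded message or a bounded number of nonlocal boxes,
simulates all bipartite quantum correlations with given outcome sets within a
given error if and only if it simulates all macroscopically local ones.
\end{abstract}
\maketitle

A Bell experiment has two different sizes. One is the dimension of the entangled
state, which the observers do not see. The other is the number of outcomes that
they can record. A classical simulation has to reproduce only the records, and
this leads to a natural question: How much communication does it need when the
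number of outcomes is fixed and the dimension is arbitrary? One bit and shared
randomness suffice for projective measurements on a singlet~\cite{toner}. Regev
and Toner showed that two bits reproduce the correlator of two-outcome
measurements in every dimension~\cite{regev}, but their protocol does not give
the correct marginals. Montina~\cite{montina}, strengthening
Ref.~\cite{brassard}, showed that an exact simulation of the full two-outcome
distribution has a cost exponential in the number of ebits (see also
Ref.~\cite{kosowski}). His sharper bounds assumed the double cap conjecture,
whose real version was recently proved~\cite{ibiapina}. It is now known that no
bounded amount of communication suffices for an exact simulation in dimension
four~\cite{degois}, or for an entanglement-assisted trit~\cite{tavakoli}, while
the average cost is finite in each fixed dimension~\cite{castellano}.

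The situation changes if an error $\epsilon$ is tolerated, as it is in any
experiment. For a fixed number of outcomes, Shi and Zhu gave a protocol with
$O(\epsilon^{-2}\log\epsilon^{-1})$ bits that works in all
dimensions~\cite{shi}. Degorre et al. extended it and pointed out the lack of
nontrivial lower bounds~\cite{degorre}. Such protocols limit the advantage that
quantum theory can offer in distributed computing, so it is important to know
whether they are optimal. Without entanglement, simulating a message of $n$
qubits with a small constant error costs $\Theta(2^n)$ bits if the measurement
has $2^n$ outcomes~\cite{montanaro} (see also Ref.~\cite{anselm1}), and at least
$\Omega(2^{n/3})$ bits if it has two~\cite{klartag}. With entanglement, the known
upper bound for Boolean functions is $O(4^n)$~\cite{linial,degorre}. Recently,
Anselm et al. proved an exponential separation between one-way quantum
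communication with and without entanglement, and showed that $O(2^c)$ bits
simulate a one-way entanglement-assisted protocol with $c$ bits and binary
output~\cite{anselm2}. To our knowledge, no lower bounds matching these
dimension-independent simulations have been reported.

In this article, we find the cost up to universal constant factors,
simultaneously in the numbers of outcomes $m_A,m_B$ and in the error. For small
$\epsilon$ it is $\Theta(m_Am_B/\epsilon^2)$ in the worst case and
$\Theta(m_Am_B/\epsilon)$ on average, and the same formulas hold for
entanglement-assisted channels (Theorem~2). The bounds $O(2^c)$ and $O(4^n)$ are
attained by a promise problem (Theorem~3). Behind these results there is a
general fact: no finite resource can simulate all quantum correlations without
also simulating the larger class of macroscopically local ones (Theorem~1). The
derivation uses random projectors of very high rank, in place of the rank-$1$
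projectors of Ref.~\cite{montina}. We do not estimate the dimension required, so
the results say nothing about separations as a function of the input length.

Our main step turns a protocol acting on measurements into one acting on Gaussian
variables. It relies on the invariance principle of Mossel, O'Donnell and
Oleszkiewicz~\cite{moo}, in the way Raghavendra used it to round semidefinite
programs~\cite{raghavendra}. The closest precedent for hiding the coordinates
from classical players, but not from entangled ones, is the Khot-Vishnoi
game~\cite{khot}. Here they are hidden by a random change of basis, which keeps
the orthogonality relations exact.

We begin with two mathematical lemmas. A {\it Gaussian pair with correlation $R$}
is a pair of jointly Gaussian real vectors $X,Y$, each with zero mean and identity
covariance, such that $\E XY^T=R$. It exists whenever the operator norm $\|R\|$ is
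at most $1$. The first lemma says that the logarithm of the probability of an
event in a short classical protocol cannot be too concave as a function of $R$.

{\bf Lemma 1.} {\it Let $F_\tau,G_\tau$, with $\tau=1,\dots,L$, be measurable
functions with values in $[0,1]$. They may depend on a common random variable
independent of $(X,Y)$. Put $h(R)=\sum_\tau\E F_\tau(X)G_\tau(Y)$ for a Gaussian
pair with correlation $R$. If $\|R\|\le2/3$, $\|\Delta\|\le1/6$ and $h(R)>0$, then}
\be\label{three}
h(R+\Delta)\,h(R-\Delta)\ge h(R)^2\left[\frac{h(R)}{L}\right]^{54\|\Delta\|^2}.
\ee

This is a dimension-free, multiplicative relative of the inequality that
Chakrabarti and Regev used for the gap Hamming problem~\cite{chakrabarti}. A
communication lower bound for estimating Gaussian correlations was proved by
other means in Ref.~\cite{hadar}. We use the F\"ollmer drift, as in
Ref.~\cite{lehec}.

{\bf Proof.} First take one fixed pair $F,G$, and write $h_t=\E F(X)G(Y)$ for the
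correlation $t\id$, with $|t|\le1/2$. We claim that
\be\label{basic}
h_t\,h_{-t}\ge h_0^{\,2+6t^2}.
\ee
By approximation in $L^2$, we can assume that $F$ and $G$ are bounded away from
zero and smooth, with bounded derivatives. Let $B,B'$ be standard Brownian motions
on $[0,1]$ with correlation $t\id$. Put
$\Phi(\theta,x)=\ln\E F(x+B_{1-\theta})$ and solve
\be
d\hat X_\theta=u_\theta\, d\theta+dB_\theta,\qquad
u_\theta=\nabla\Phi(\theta,\hat X_\theta),
\ee
with $\hat X_0=0$. The drift is bounded and Lipschitz, so $u$ is a functional of
$B$ alone, the same for all $t$. Define $\hat Y$ and $v$ in the same way from $G$
and $B'$, and set
\be
H=\tfrac12\,\E\!\int_0^1\!(|u|^2+|v|^2)\,d\theta,\quad
A_t=\E\!\int_0^1\! u\cdot v\,d\theta.
\ee
Since $\partial_\theta\Phi+\frac12\nabla^2\Phi=-\frac12|\nabla\Phi|^2$, It\^o's
formula gives
\be
\E\ln[F(\hat X_1)G(\hat Y_1)]=\ln h_0+H.
\ee
In particular $H\le-\ln h_0$. By Girsanov's theorem, the relative entropy of the
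law of $(\hat X,\hat Y)$ with respect to that of $(B,B')$ is $(H-tA_t)/(1-t^2)$.
The Gibbs variational inequality therefore yields
\be\label{gibbs}
\ln h_t\ge\ln h_0+\frac{tA_t-t^2H}{1-t^2}.
\ee
The conditional expectation from $B'$ to $B$ multiplies the $j$th Wiener chaos by
$t^j$, so $|A_t-A_0|\le|t|H$ by the Cauchy-Schwarz inequality. Adding
Eq.~(\ref{gibbs}) for $t$ and $-t$, we get
$\ln(h_th_{-t})\ge2\ln h_0-4t^2H/(1-t^2)$. This implies Eq.~(\ref{basic}).

In the general case, assume $\Delta\ne0$ and put $t=3\|\Delta\|$,
$S=\Delta/\|\Delta\|$ and
\be
\begin{split}
\sqrt3\,X&=\sqrt2\,X^0+X',\\
\sqrt3\,Y&=\sqrt2\,Y^0+S^TY'+(\id-S^TS)^{1/2}Y''.
\end{split}
\ee
Here $(X^0,Y^0)$ is a Gaussian pair with correlation $3R/2$, $(X',Y')$ is one with
correlation $0$ or $\pm t\id$, $Y''$ is a standard Gaussian vector, and the three
are independent. Then $(X,Y)$ has correlation $R$ or $R\pm\Delta$, respectively.
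Choose $\tau$ uniformly and condition on everything except $(X',Y')$.
Equation~(\ref{basic}) applies to the conditional expectations $h_0,h_{\pm t}$.
The Cauchy-Schwarz and Jensen inequalities give
\be
(\E h_t\,\E h_{-t})^{1/2}\ge\E h_0^{1+3t^2}\ge(\E h_0)^{1+3t^2},
\ee
which is Eq.~(\ref{three}). $\square$

The second lemma concerns random measurements in dimension $N$. Let $p$ be a
probability distribution on a finite set. We discard the letters of zero
probability and call $p_*$ the smallest remaining probability. Draw
$\xi=(\xi_1,\dots,\xi_N)$ with independent entries of law $p$, and an independent
Haar-random matrix $U\in{\rm U}(N)$. They define the projective measurement
$P(U,\xi)$ with elements
\be\label{meas}
P_a=\sum_{i:\,\xi_i=a}U|i\rangle\langle i|U^\dagger.
\ee

A function of $(U,\xi)$ has two kinds of frequency. For the first, fix a real
orthonormal basis $1,\phi_1,\phi_2,\dots$ of $L^2(p)$ and write
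$\phi=(\phi_1,\phi_2,\dots)$. Every function of $\xi$ is a unique multilinear
polynomial in the vectors $\phi(\xi_1),\dots,\phi(\xi_N)$, meaning that each
monomial contains at most one component of each vector. The noise operator
$T_\gamma$, with $0<\gamma<1$, multiplies the part of degree $j$ by $\gamma^j$.
Equivalently, it averages over redrawing each $\xi_i$ independently with
probability $1-\gamma$.

For the second, let ${\rm U}(N)$ act on functions of $U$ by right translation, and
let $E_{ij}$ be the complexified generator associated with $|i\rangle\langle j|$.
Thus $E_{ij}^\dagger=E_{ji}$ and
\be\label{comm}
[E_{ij},E_{i'j'}]=\delta_{ji'}E_{ij'}-\delta_{ij'}E_{i'j}.
\ee
The Casimir operator ${\cal C}=\sum_{ij}E_{ij}^\dagger E_{ij}$ is minus the
Laplacian of the Hilbert-Schmidt metric. It commutes with translations, and its
eigenspaces are finite dimensional. We denote by $\Pi_D$ its spectral projector on
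$[0,DN]$. Clearly $\Pi_D$ commutes with $T_\gamma$.

We need three standard hypercontractive inequalities, whose constants do not
depend on $N$.

(H1) There is $\nu=\nu(p,\gamma)\in(1,2)$ such that
$\|T_\gamma w\|_2\le\|w\|_\nu$ for every function $w(\xi)$~\cite{odonnell}.

(H2) Let $w$ be a multilinear polynomial of degree at most $d$ in independent
vectors, each of which is either standard Gaussian or distributed as
$\phi(\xi_1)$. Then $\|w\|_3\le C(p,d)\|w\|_2$~\cite{moo}.

(H3) If $w(U)$ is independent of the global phase of $U$ and $\Pi_Dw=w$, then
$\|w\|_4\le3^D\|w\|_2$. Indeed, ${\rm SU}(N)$ has Ricci curvature $N/2$, so the
Bakry-\'Emery theorem makes $3^{-{\cal C}/N}$ a contraction from $L^2$ to $L^4$
on this group~\cite{bakry}.

{\bf Lemma 2.} {\it Fix $p$, $\gamma<1$ and $\eta>0$. For all sufficiently large
$D$ and $N$, every square-integrable function $F(U,\xi)$ that depends only on the
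measurement $P(U,\xi)$ satisfies}
\be
\|T_\gamma(1-\Pi_D)F\|_2\le\eta\|F\|_2.
\ee

The reason is that a rotation of two basis vectors changes the measurement only
if they carry different letters. A rapidly oscillating function must be sensitive
to many such rotations at once. It must then depend on many letters, and the
noise destroys it.

{\bf Proof.} The eigenspaces of $\cal C$ are orthogonal and are preserved by
$T_\gamma$. It is thus enough to treat the component $v_\xi$ of $F(\cdot,\xi)$ in
one eigenspace, of eigenvalue $\Lambda>DN$. Let $K_\xi=\prod_a{\rm U}(N_a)$ be the
group of unitaries that mix only indices with equal letters, where $N_a$ counts
the letter $a$ in $\xi$. The vector $v_\xi$ is fixed by $K_\xi$, hence
\be\label{kill}
E_{ij}v_\xi=0\quad\text{if }\xi_i=\xi_j.
\ee
Fix an integer $r$. For $I=(i_1,j_1,\dots,i_r,j_r)$ define
\be
v_{\xi,I}=\Lambda^{-r/2}E_{i_rj_r}\cdots E_{i_1j_1}v_\xi.
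\ee
The map $v_\xi\mapsto(v_{\xi,I})_I$ is an isometry and commutes with $T_\gamma$.
For $v_\xi\ne0$, we regard $\|v_{\xi,I}\|^2/\|v_\xi\|^2$ as a probability
distribution on $I$ and bound the weight of two events.

The first is $\xi_{i_l}=\xi_{j_l}$, for a given $l$. Summing over the later
indices removes the later generators. By Eqs.~(\ref{comm}) and (\ref{kill}),
moving $E_{i_lj_l}$ to the right turns $E_{i_lj_l}\cdots E_{i_1j_1}v_\xi$ into
$2(l-1)$ terms, each with one Kronecker delta and $l-1$ generators. The squared
norm of any one term, summed over all indices, is $N\Lambda^{l-1}\|v_\xi\|^2$. By
the triangle inequality, the event has weight at most
$4(l-1)^2N/\Lambda\le4r^2/D$.

The second is $i_l=i_{l'}$, for given $l\ne l'$. The vector
$\sum_Iv_{\xi,I}\otimes|I\rangle$ is invariant under $W\in K_\xi$, acting by
translation on the first factor, by $\overline W$ on each $i$ register and by $W$
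on each $j$ register. So, in computing the weight, we can average the projector
$\sum_i|ii\rangle\langle ii|$ on the registers $i_l,i_{l'}$ over $K_\xi$. The
average is the sum over $a$ of $2/(N_a+1)$ times the projector on the symmetric
square of block $a$. Let $\cal E$ be the set of $\xi$ with $N_a<p_*N/2$ for some
$a$. For $\xi\notin\cal E$, the weight is at most $4/(p_*N)$.

Call $(\xi,I)$ bad if $\xi\notin\cal E$ and one of these events occurs, for some
$l$ or $l,l'$. The bad pairs carry at most a fraction
\be
\delta_1=4r^3/D+2r^2/(p_*N)
\ee
of $\|v\|_2^2=\E_\xi\|v_\xi\|^2$. Now fix $I$. If $\xi\notin\cal E$ and $(\xi,I)$
is not bad, then $i_1,\dots,i_r$ are distinct and $\xi$ properly colours the graph
with edges $\{i_l,j_l\}$. This graph has at least $r$ non-isolated vertices, so it
contains a forest with at least $r/2$ edges. Revealing the letters from the roots
of the forest, we see that the set of $\xi$ for which $(\xi,I)$ is not bad has
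probability at most
\be
\delta_2=(1-p_*)^{r/2}+\Pr({\cal E}).
\ee
If a vector-valued function $w(\xi)$ is supported on such a set, then
$\|T_\gamma w\|_2\le\delta_2^{1/\nu-1/2}\|w\|_2$, by (H1) applied to its norm and
H\"older's inequality. Splitting $v_{\xi,I}$ into its bad part and the rest, we
obtain
\be
\|T_\gamma v\|_2\le\left(\delta_1^{1/2}+\delta_2^{1/\nu-1/2}\right)\|v\|_2.
\ee
Since $\Pr({\cal E})\to0$ as $N\to\infty$, the factor is below $\eta$ if we take
first $r$ and then $D$ and $N$ large. $\square$

We can now describe the simulation problem. Alice and Bob receive inputs $x$ and
$y$ from finite sets and produce outcomes $a\in\cal A$ and $b\in\cal B$, where
$|{\cal A}|=m_A$ and $|{\cal B}|=m_B$. A {\it box} is a family of distributions
$\mu_{xy}(a,b)$. It is {\it quantum} if it arises from local measurements on a
state of some finite dimension. It is {\it macroscopically
local}~\cite{navascues}, or in the first level of the hierarchy of
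Ref.~\cite{npa}, if there are real vectors $u^x_a,v^y_b$ and a unit vector $e$
such that
\be\label{ml}
\begin{gathered}
\mu_{xy}(a,b)=u^x_a\cdot v^y_b,\qquad\sum_au^x_a=\sum_bv^y_b=e,\\
u^x_a\cdot u^x_{a'}=v^y_b\cdot v^y_{b'}=0\quad(a\ne a',\ b\ne b').
\end{gathered}
\ee
The marginals are then $|u^x_a|^2$ and $|v^y_b|^2$. A quantum box has this form,
as one sees by making the state pure and the measurements projective and applying
the projectors to the state. The converse is false~\cite{navascues}.

A {\it finite resource} consists of two compact convex sets $K_A,K_B$ in
finite-dimensional Euclidean spaces and a bilinear map $\beta$ that sends
$K_A\times K_B$ into the probability distributions on a finite output set. To use
it, the parties choose strategies $f(x)\in K_A$ and $g(y)\in K_B$, which may
depend on unlimited shared randomness. The output has distribution
$\E\beta(f(x),g(y))$. The simulation has error $\epsilon$ if this is within total
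variation distance $\epsilon$ of the target for all inputs. Strategies are always
taken to be jointly measurable in the input and the shared randomness.

For example, a message of $k$ qubits is a finite resource, where $K_A$ is the set
of states and $K_B$ the set of measurements. So is a fixed finite-dimensional
entangled state, or a fixed number of nonlocal boxes. An interactive protocol with
$k$ bits can be padded to $2k$ bits sent alternately. It then uses the finite
resource
\be\label{rect}
\beta(f,g)(a,b)=\sum_{\tau\in\{0,1\}^{2k}}f_{\tau,a}\,g_{\tau,b}.
\ee
Here $f_{\tau,a}\in[0,1]$ is the probability that Alice sends her bits of the
transcript $\tau$ and outputs $a$, when she is given Bob's bits of $\tau$, and
$g_{\tau,b}$ is defined likewise. If only Bob has an output, the index $a$ is
absent.

Let $\mu$ be a distribution on ${\cal A}\times{\cal B}$ with marginals $p,q$, and
let $\phi,\psi$ be the corresponding vectors of basis functions. We define
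\be
R(\mu)=\E_\mu\,\phi(a)\psi(b)^T,
\ee
a matrix of norm at most $1$. Draw $N$ independent pairs $(\xi_i,\zeta_i)$ from
$\mu$ and one Haar-random $U$. We call $P=P(U,\xi)$ and $Q=P(U,\zeta)$ a {\it
random pair of type $\mu$}. Alice is told only $P$ and Bob only $Q$. If they
measure $P$ and the transpose of $Q$ on a maximally entangled state, the outcomes
have distribution
\be\label{emp}
\frac{{\rm tr}\,P_aQ_b}{N}=\frac{\#\{i:\xi_i=a,\ \zeta_i=b\}}{N}.
\ee
Its mean is $\mu(a,b)$, and $P_aQ_b=0$ whenever $\mu(a,b)=0$.

{\bf Lemma 3.} {\it Fix a finite resource, a number $\eta>0$ and a finite list of
distributions $\mu$ with $\|R(\mu)\|<1$. The following holds for all sufficiently
large $N$. For any strategies $f,g$ on projective measurements in dimension $N$,
there are strategies $\tilde f_p,\tilde g_q$ for the same resource such that
\be
\big\|\E\beta(f(P),g(Q))-\E\beta(\tilde f_p(X),\tilde g_q(Y))\big\|_1\le\eta
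\ee
for each $\mu$ in the list. Here $p,q$ are the marginals of $\mu$, $(P,Q)$ is a
random pair of type $\mu$, and $(X,Y)$ is a Gaussian pair with correlation
$\id_N\otimes R(\mu)$.}

To see the meaning of the lemma, notice that the parties could sample
Eq.~(\ref{emp}) without communication if they could agree on an index $i$. The
random basis prevents this. Their strategies can depend only on collective
variables, which are Gaussian. It is essential that $\tilde f_p$ depends on $\mu$
only through Alice's marginal, and $\tilde g_q$ only through Bob's.

{\bf Proof.} It is enough to reach an error $O(\eta)$, with a constant depending
only on the resource. We rescale $K_A,K_B$ into the unit balls and fix the shared
randomness of $f,g$. All estimates will be uniform in it. Put
$F(U,\xi)=f(P(U,\xi))$ and $G(U,\zeta)=g(P(U,\zeta))$. Let $\rho<1$ be the largest
$\|R(\mu)\|$ in the list.

First we smooth. Monomials in $\xi$ and in $\zeta$ are uncorrelated unless they
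involve the same set of indices. On a set of $j$ indices, their correlations are
given by $R(\mu)^{\otimes j}$. Hence replacing $F,G$ by $T_\gamma F,T_\gamma G$
changes $\E\beta(F,G)$ by $O(\sup_j\rho^j(1-\gamma^{2j}))$. We choose $\gamma<1$
so that the supremum is at most $\eta$. By convexity, $T_\gamma F$ still takes
values in $K_A$.

Next we truncate. Let $F'$ be the part of $\Pi_DT_\gamma F$ of degree at most $d$
in $\xi$. Choose $d$ with $\gamma^d\le\eta$ and $D$ according to Lemma~2, applied
to each component and to each marginal in the list. Then
\be\label{trunc}
\|F'-T_\gamma F\|_2\le2\eta,\qquad\|F'\|_2\le1.
\ee
Write $F'={\sf F}_U(\phi(\xi_1),\dots,\phi(\xi_N))$ with ${\sf F}_U$ multilinear,
and define $G'$ and ${\sf G}_U$ in the same way. The blocks $(X_i,Y_i)$ have the
same first and second moments as $(\phi(\xi_i),\psi(\zeta_i))$. Thus
\be\label{match}
\begin{split}
\E\beta({\sf F}_U(X),{\sf G}_U(Y))&=\E\beta(F',G')\\
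&=\E\beta(F,G)+O(\eta).
\end{split}
\ee
We add $U$ to the shared randomness and let $\tilde f_p(X)$ be the point of $K_A$
nearest to ${\sf F}_U(X)$. We define $\tilde g_q$ likewise. By Eq.~(\ref{match})
and the Cauchy-Schwarz inequality, it remains to show that
\be\label{goal}
\E\,{\rm dist}^2({\sf F}_U(X),K_A)=O(\eta^2),
\ee
the argument for Bob being identical.

Let ${\cal I}_i(U)$ be the sum of the squares of the coefficients of those
monomials that involve the index $i$, over all components of ${\sf F}_U$. As the
degree is at most $d$, we have $\sum_i\E{\cal I}_i\le d$. Permuting the columns of
$U$ together with the letters of $\xi$ preserves the measure and leaves $F$
unchanged. It commutes with the smoothing and the truncations, so it also leaves
$F'$ unchanged. Therefore $\E{\cal I}_i\le d/N$ for each $i$. Each coefficient
satisfies the hypotheses of (H3), and the triangle inequality in $L^2$ gives
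$\|{\cal I}_i\|_2\le9^D\,\E{\cal I}_i$. It follows that
\be\label{infl}
\sum_i\E\,{\cal I}_i^{3/2}\le(9^Dd)^{3/2}N^{-1/2}.
\ee

The function ${\rm dist}^2(\cdot,K_A)$ has a Lipschitz gradient. Convolving it
with a narrow Gaussian, we get a function $\Psi$ that differs from it by at most
$\eta^2$ and has bounded third derivatives. For fixed $U$, replace $\phi(\xi_i)$
by $X_i$ in $\E\Psi({\sf F}_U)$, one index at a time. At step $i$ write
${\sf F}_U=A+B$, where $A$ does not contain the $i$th vector and $B$ is linear in
it, and expand $\Psi$ around $A$. The terms up to second order have the same mean
before and after the replacement. By (H2), the mean remainder is at most a
constant times $(\E|B|^2)^{3/2}={\cal I}_i(U)^{3/2}$, and the constant does not
depend on $N$ or $f$. By Eq.~(\ref{infl}), the total change, averaged over $U$, is
below $\eta^2$ for large $N$. Finally,
$\E\,{\rm dist}^2(F',K_A)\le4\eta^2$ by Eq.~(\ref{trunc}). This proves
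Eq.~(\ref{goal}). $\square$

Boxes have finitely many inputs, whereas Lemma~3 involves all projective
measurements in dimension $N$. This makes no difference. These measurements form a
compact set, so the parties can round their inputs to finite nets and simulate the
resulting box, with an arbitrarily small additional error. Since $N$ does not
depend on the strategies, it can be chosen before the nets. We are ready for the
general result.

{\bf Theorem 1.} {\it Fix the outcome sets and $\epsilon\ge0$. A finite resource
simulates every quantum box with error $\epsilon$ if and only if it simulates
every macroscopically local box with error $\epsilon$.}

{\bf Proof.} Only the forward implication needs a proof. Take a box of the
form~(\ref{ml}), with marginals $p_x,q_y$, and a small $\eta>0$. Apply Lemma~3 to
the distributions
\be
\mu'_{xy}=(1-\eta)\mu_{xy}+\eta\,p_xq_y,
\ee
for which $R(\mu'_{xy})=(1-\eta)R(\mu_{xy})$. By hypothesis and rounding, some
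strategies $f,g$ simulate Eq.~(\ref{emp}) with error $\epsilon+\eta$. On a random
pair of type $\mu'_{xy}$, their mean output is within $\epsilon+\eta$ of
$\mu'_{xy}$.

The Gaussian inputs of $\tilde f_{p_x},\tilde g_{q_y}$ can be generated without
communication. Let $\phi^x$ and $\psi^y$ be the basis functions for $p_x$ and
$q_y$. By Eq.~(\ref{ml}), the vectors
$\hat u_\alpha=\sum_a\phi^x_\alpha(a)u^x_a$ are orthonormal, so are the vectors
$\hat v_{\alpha'}=\sum_b\psi^y_{\alpha'}(b)v^y_b$, and
$\hat u_\alpha\cdot\hat v_{\alpha'}=R(\mu_{xy})_{\alpha\alpha'}$. The parties
share $N$ independent Gaussian pairs $(z_i,z_i')$ with correlation $(1-\eta)\id$
and set
\be
X_{i,\alpha}=\hat u_\alpha\cdot z_i,\qquad Y_{i,\alpha'}=\hat v_{\alpha'}\cdot z'_i.
\ee
Running $\tilde f_{p_x},\tilde g_{q_y}$ then simulates the box with error
$\epsilon+3\eta$. For fixed finite input sets, the boxes produced by the resource
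form the convex hull of a compact set in finite dimension, which is compact. We
can therefore let $\eta\to0$. $\square$

The protocols of Refs.~\cite{regev,shi,degorre} use only inner products of vectors.
Theorem~1 shows that this is no loss: when the dimension is unrestricted, the
operator structure of quantum theory cannot save any communication.

We now compute the cost. Together with quantum boxes, we consider {\it
entanglement-assisted channels}. The parties share any finite-dimensional state.
Alice performs a measurement depending on $x$ and sends $c$ bits. Bob performs a
measurement with $m$ outcomes, depending on $y$ and on the message, and his
outcome has to be simulated. By teleportation and dense coding, a channel of $n$
qubits is the case $c=2n$. In either scenario, the {\it worst-case cost} is the
least $k$ such that every instance has a classical simulation with error
$\epsilon$ that always uses at most $k$ bits. For the {\it average cost}, $k$
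bounds the expected number of bits for each pair of inputs.

{\bf Theorem 2.} {\it Let $V=m_Am_B$ for quantum boxes with $m_A,m_B\ge2$, and
$V=2^cm$ for entanglement-assisted channels with $c,m\ge2$. There is a universal
$\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the worst-case cost is
$\Theta(V/\epsilon^2)$ and the average cost is $\Theta(V/\epsilon)$, with
universal constants. The lower bounds hold for interactive protocols. The upper
bounds are achieved by one-way protocols, for every $\epsilon\in(0,1)$.}

{\bf Proof of the lower bounds.} In each scenario we construct distributions
$\mu_s$, with $s\in[-1,1]^J$ and fixed marginals, such that
\be\label{family}
R(\mu_s)=\sum_js_jR_j,\quad\|R(\mu_s)\|\le\tfrac23,\quad\|R_j\|^2=\frac1Z,
\ee
where $Z\ge J$ and $Z\ge V/9$. Moreover, there will be $J$ distinct outputs $o_j$
with probabilities $w(1+s_j)/J$, where $w\ge1/9$.

For boxes, let $a=(i,\alpha)$ and $b=(i',\alpha')$. The pair $j=(i,i')$ is uniform
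on a product set with $J=\lfloor m_A/2\rfloor\lfloor m_B/2\rfloor$ elements. Given
$j$, the bits $\alpha,\alpha'$ each have mean $1/3$ and are both $1$ with
probability $(1+s_j)/9$. The output $o_j$ is $((i,1),(i',1))$, so $w=1/9$. As basis
functions for Alice take the normalized restrictions of $\alpha-1/3$ to each value
of $i$, completed by functions of $i$ alone, and do the same for Bob. The only
nonzero entries of $R(\mu_s)$ are $s_j/(2\sqrt J)$. Thus $Z=4J$ and
$\|R(\mu_s)\|\le1/2$.

For channels, put $M=2^c$ and $J=\lfloor m/2\rfloor$. Let $a\in\{0,1\}^c$ and
$b=(\chi,\sigma,j)$, where $\chi\in\{0,1\}^c$ is nonzero, $\sigma=\pm1$ and
$1\le j\le J$. Set
\be\label{chan}
\mu_s(a,b)=\frac{1+s_j\,\sigma(-1)^{\chi\cdot a}}{2JM(M-1)}.
\ee
Alice sends $a$, and Bob outputs $(j,\sigma(-1)^{\chi\cdot a})$. The output $o_j$
is $(j,+1)$, so $w=1/2$. For Alice take the basis $(-1)^{\chi\cdot a}$. For Bob
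take the normalized restrictions of $\sigma$ to each value of $(\chi,j)$, completed
by functions of $(\chi,j)$. Apart from zero columns,
\be\label{Rchan}
R(\mu_s)=\frac{\id_{M-1}\otimes s^T}{\sqrt{J(M-1)}}.
\ee
Thus $Z=J(M-1)$ and $\|R(\mu_s)\|\le1/\sqrt3$.

Suppose that $k$ bits suffice in the worst case, with $\epsilon\le10^{-4}$. Put
$\delta=120\epsilon/w<1/6$ and restrict $s$ to the grid
$\{-1,-1+\delta,-1+2\delta\}^J$. Rounding and Lemma~3 give a single protocol of the
form~(\ref{rect}) on Gaussian inputs whose output has error at most $2\epsilon$ at
every point of the grid. If $h_j(s)$ is its probability of producing $o_j$, then
\be
\sum_j\big|h_j(s)-w(1+s_j)/J\big|\le4\epsilon.
\ee
Average over $j$ and $s$. For some $j$, there is a line of three grid points in
direction $j$ on which the errors in $h_j$ add up to at most
$\kappa=12\epsilon/J$. The target values on this line are $0$, $10\kappa$ and
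$20\kappa$. The actual values therefore satisfy
\be
h_-\le\kappa,\qquad h_0\ge9\kappa,\qquad h_+\le21\kappa,
\ee
and so $h_+h_-<h_0^2/2$. Lemma~1, with $L=4^k$ and
$\Delta=\delta\,\id_N\otimes R_j$, gives
\be
2k+\log_2\frac1{h_0}\ge\frac{Z}{54\delta^2}.
\ee
The right-hand side is at least a universal constant times $Z/\epsilon^2$, while
$1/h_0\le Z/\epsilon^2$. Since $Z\ge1$, the logarithm is less than half of the
right-hand side once $\epsilon$ is below a universal constant. Hence
$k=\Omega(V/\epsilon^2)$.

If a protocol uses at most $\bar k$ bits on average, stop it when it would exceed
$\bar k/\epsilon$ bits. By Markov's inequality the error is at most $2\epsilon$.
The worst-case bound then gives $\bar k=\Omega(V/\epsilon)$. $\square$

{\bf Proof of the upper bounds.} We refine the usual estimation of inner products
by random signs~\cite{kremer,shi}. Use Eq.~(\ref{ml}), drop $x,y$, and write
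$p(a)=|u_a|^2$ and $q(b)=|v_b|^2$. Alice draws $a$ from $p$ and sends it. Bob's
target is the distribution $\omega_b=u_a\cdot v_b/p(a)$. His measurement may depend
on $a$, so channels are covered with $m_A=2^c$ and $m_B=m$.

The parties share standard Gaussian vectors $z_1,\dots,z_k$. Alice sends the signs
of $z_l\cdot u_a$, and Bob computes
\be\label{sketch}
W_b=\frac1k\sum_{l=1}^k{\rm sgn}(z_l\cdot u_a)\,z_l\cdot v_b.
\ee
Its mean is $c_0\sqrt{p(a)}\,\omega_b$, with $c_0=\sqrt{2/\pi}$, and its variance
is at most $q(b)/k$. Bob outputs $b$ with probability proportional to the positive
part $(W_b)_+$, or arbitrarily if all these vanish. For nonnegative vectors
$W',W''$, the total variation distance between their normalizations is at most
$\|W'-W''\|_1/\|W''\|_1$. The error is thus at most
\be
\sum_{a,b}\frac{\sqrt{p(a)q(b)}}{c_0\sqrt k}\le\sqrt{\frac{2V}{k}}.
\ee
So $\lceil2V/\epsilon^2\rceil+\lceil\log_2m_A\rceil$ bits suffice.

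For the average cost we use a random level of precision, as in
Ref.~\cite{castellano}. Alice also sends $n_a=\lceil p(a)^{-1/2}\rceil$ in unary.
She flips each sign independently with the probability that multiplies its mean by
$1/(n_a\sqrt{p(a)})$. Then $n_aW_b/c_0$ is an unbiased estimate of $\omega_b$, and
its error has $L^4$ norm $O(n_a\sqrt{q(b)/k})$. Fix an integer $\ell$. For
$j=1,\dots,\ell$, let $\omega^j$ be the estimate given by a block of
\be
k_j=\big\lceil n_a^2\,m_B\,4^j\,2^{3(\ell-j)/4}\big\rceil
\ee
signs. Put $\theta_b=\sqrt{q(b)/m_B}$, so that $\sum_b\theta_b\le1$, and
\be
\begin{split}
e_j&=\sum_b\big(|\omega^j_b-\omega_b|-2^{-j}\theta_b\big)_+,\\
S^j_b&=\max_{i\le j}\big(\omega^i_b-2^{-i}\theta_b\big)_+,\qquad S^0_b=0.
\end{split}
\ee
Since $(|t|-\theta)_+\le t^4/\theta^3$, we have
$\E e_j=O(2^{-j}2^{-3(\ell-j)/2})$ and $\sum_j\E e_j=O(2^{-\ell})$. Furthermore,
\be\label{envelope}
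\begin{gathered}
\sum_bS^j_b\ge1-2^{1-j}-e_j,\\
\sum_b(S^\ell_b-\omega_b)_+\le\sum_je_j.
\end{gathered}
\ee

The parties share an independent uniform number $\lambda\in[0,1]$. Alice sends
block $j$ only if $\lambda>1-2^{2-j}$. For each block received, in order, Bob lays
down consecutive intervals of lengths $S^j_b-S^{j-1}_b$ with labels $b$, the very
first interval starting at zero. He outputs the label of the interval containing
$\lambda$, or anything if there is none. Condition on all $\ell$ estimates, sent or
not. By Eq.~(\ref{envelope}), $\lambda$ is left uncovered only if it exceeds
$1-2^{1-\ell}$ or lies in $[1-2^{1-j}-e_j,\,1-2^{1-j}]$ for some $j$. The
probability that it is covered with label $b$ is at most $S^\ell_b$. Hence the error
is at most $2^{1-\ell}+2\sum_j\E e_j=O(2^{-\ell})$.

Given $a$, the expected number of signs is at most
$\sum_j2^{2-j}k_j=O(n_a^2m_B2^\ell)$. Since $\sum_ap(a)n_a^2\le4m_A$, choosing
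$2^\ell$ of order $1/\epsilon$ gives an average cost $O(V/\epsilon)$. $\square$

Notice that the lower bounds need only projective measurements on maximally
entangled states. For two outcomes on these states, marginals equal to $1/2$ allow
an exact simulation with two bits~\cite{regev}. Marginals close to $1/3$ already
force a cost of order $\epsilon^{-2}$.

Theorem~2 concerns sampling. The exponential dependence on the size of the channel
survives for a decision problem that the quantum parties solve without error. Take
$J=1$ in Eq.~(\ref{chan}). Alice and Bob receive projective measurements $(P_a)$
and $(Q_{\chi,\sigma})$ in dimension $N$. They are promised that, for some
$s=\pm1$,
\be\label{promise}
P_aQ_{\chi,\sigma}=0\quad\text{whenever }\sigma(-1)^{\chi\cdot a}\ne s,
\ee
and Bob has to find $s$. With a maximally entangled state he finds it with
certainty from the $c$ bits of Alice's outcome.

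{\bf Theorem 3.} {\it Let $c\ge2$ and $0\le\epsilon<1/2$, and let $N$ be
sufficiently large in terms of $c$ and $\epsilon$. Allow shared randomness but no
entanglement. Then problem~(\ref{promise}) requires $\Omega(2^c)$ bits of
interactive classical communication for error $1/3$. For error $\epsilon$, a
one-way quantum protocol requires at least
\be
[1-H_2(\epsilon)]\,(2^c-1)
\ee
qubits, where $H_2$ is the binary entropy.}

{\bf Proof.} Random pairs of type $\mu_{\pm1}$ satisfy the promise. By Lemma~3 and
Eq.~(\ref{Rchan}), a resource that solves the problem for large enough $N$ also
finds the sign of the correlation $\pm\rho\id$ of a Gaussian pair, where
$\rho=(M-1)^{-1/2}$. The additional error $\eta$ is as small as we like. Bob
generates his uncorrelated coordinates by himself. Only finitely many message
lengths violate the stated bounds, so one threshold on $N$ serves for all of them.

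In the classical case, some communication is necessary because the law of Bob's
input does not depend on $s$. We can thus assume $M\ge64$. A constant number of
repetitions reduces the error to $1/32$. Let $k$ be the resulting length and take
$\eta=1/32$. At zero correlation, one of the two answers has probability
$h(0)\ge1/2$. This answer is wrong for one of the signs, so
$h(\rho\id)h(-\rho\id)\le1/16$. Lemma~1 with $L=4^k$ gives $2k+1\ge(M-1)/27$.

In the quantum case, let Alice hold $x\in\{\pm1\}^{M-1}$ and Bob an index $i$. From
a shared standard Gaussian vector $z\in\mathbb{R}^{M-1}$ they obtain the standard
Gaussian variables $\rho\,x\cdot z$ and $z_i$, whose correlation is $\rho x_i$.
They do this independently for every coordinate and run the protocol. Bob then
learns $x_i$ with error $\epsilon+\eta$ from a message $\cal M$ of $k$ qubits. We
conclude by Nayak's argument for random access codes~\cite{nayak}. For uniform $x$,
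and conditioning on the shared randomness,
\be
\begin{split}
k\ge I(x:{\cal M})&\ge\sum_iI(x_i:{\cal M})\\
&\ge(M-1)[1-H_2(\epsilon+\eta)].
\end{split}
\ee
An integer $k$ below the stated bound violates this for small $\eta$. $\square$

In particular, replacing $n$ entanglement-assisted qubits by one unassisted quantum
message, without error, takes at least $4^n-1$ qubits. Rounding the inputs to fine
nets turns problem~(\ref{promise}) into a partial Boolean function on finite sets.
The lower bounds are inherited, and the error of the assisted protocol is
arbitrarily small. This identifies the largest possible quantum advantage.

{\bf Corollary 1.} {\it Consider the partial Boolean functions that can be computed
with error $1/3$ by exchanging $n\ge1$ qubits, with any number of rounds and any
amount of entanglement. The largest classical communication complexity among them,
with shared randomness and error $1/3$, is $\Theta(4^n)$.}

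{\bf Proof.} The lower bound is Theorem~3 with $c=2n$. The upper bound is known. The
mean of Bob's $\pm1$ output has the form $u_x\cdot v_y$ with
$|u_x||v_y|\le2^n$~\cite{linial,degorre}, and the estimate~(\ref{sketch}) finds its
sign with $O(4^n)$ bits. $\square$

It was suggested in Ref.~\cite{montina} that the cost of an optimal classical model
could serve to quantify the power of a quantum channel. With free entanglement, this
quantity can be identified for noisy channels too.

{\bf Corollary 2.} {\it Let a finite-dimensional quantum channel have
entanglement-assisted classical capacity $C_E>0$. The worst-case cost of simulating,
with error $1/4$, $n$ parallel entanglement-assisted uses of the channel followed by
a two-outcome measurement is $2^{nC_E+o(n)}$ bits.}

{\bf Proof.} With entanglement, the $n$ uses transmit $nC_E-o(n)$ bits with vanishing
maximal error~\cite{bsst}. So they solve the rounded problem~(\ref{promise}) for this
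value of $c$ with error below $1/12$, and Theorem~3 gives the lower bound.
Conversely, by the quantum reverse Shannon theorem~\cite{qrst}, the $n$ uses can be
reproduced, with vanishing error in diamond norm, by a suitable entangled state and
$nC_E+o(n)$ bits sent from Alice to Bob. The upper bound of Theorem~2 with
$\epsilon=1/8$ completes the proof. $\square$

In conclusion, we have shown that a finite resource that simulates all bipartite
quantum correlations with given outcome sets also simulates all macroscopically local
ones. The same reduction to Gaussian variables gives the classical cost of entanglement
of unbounded dimension, and of entanglement-assisted channels, up to constant factors
for small error. The optimal constants, and the smallest dimension in which these
costs are reached, remain to be determined.

\begin{thebibliography}{99}
\bibitem{toner} B. F. Toner and D. Bacon, Phys. Rev. Lett. {\bf 91}, 187904 (2003).
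\bibitem{regev} O. Regev and B. Toner, SIAM J. Comput. {\bf 39}, 1562 (2009).
\bibitem{montina} A. Montina, Phys. Rev. A {\bf 84}, 060303(R) (2011); arXiv:1110.5944.
\bibitem{brassard} G. Brassard, R. Cleve, and A. Tapp, Phys. Rev. Lett. {\bf 83}, 1874 (1999).
\bibitem{kosowski} A. Kosowski and M. Markiewicz, arXiv:1310.2217.
\bibitem{ibiapina} A. Ibiapina, C. Gomes, A. Pio, S. Belo, and E. Ferreira, arXiv:2610.27523.
\bibitem{degois} C. de Gois, T. S. R. Santos, and C. Vieira, arXiv:2609.04182.
\bibitem{tavakoli} A. Tavakoli, arXiv:2611.11333.
\bibitem{castellano} R. Castellano, P. Sekatski, and N. Brunner, arXiv:2610.19060.
\bibitem{shi} Y. Shi and Y. Zhu, SIAM J. Comput. {\bf 38}, 753 (2008).
\bibitem{degorre} J. Degorre, M. Kaplan, S. Laplante, and J. Roland, Quantum Inf. Comput.
{\bf 11}, 649 (2011); arXiv:0804.4859. The vector representation used in Corollary~1 is
Lemma~3 there.
\bibitem{montanaro} A. Montanaro, Quantum {\bf 3}, 154 (2019).
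\bibitem{anselm1} R. Anselm, M. Ding, D. Gilboa, and S. Grewal, arXiv:2610.05585.
\bibitem{klartag} B. Klartag and O. Regev, in {\it Proc. 43rd ACM STOC} (2011), p. 31.
\bibitem{linial} N. Linial and A. Shraibman, Random Struct. Algorithms {\bf 34}, 368 (2009).
\bibitem{anselm2} R. Anselm, S. Kundu, O. Lalonde, and A. Nayak, arXiv:2610.02099.
\bibitem{moo} E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Ann. Math. {\bf 171}, 295 (2010).
\bibitem{raghavendra} P. Raghavendra, in {\it Proc. 40th ACM STOC} (2008), p. 245.
\bibitem{khot} S. Khot and N. Vishnoi, J. ACM {\bf 62}, 8 (2015); J. Kempe, O. Regev, and
B. Toner, SIAM J. Comput. {\bf 39}, 3207 (2010).
\bibitem{chakrabarti} A. Chakrabarti and O. Regev, SIAM J. Comput. {\bf 41}, 1299 (2012).
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, in {\it Proc. 51st ACM
STOC} (2019), p. 792.
\bibitem{lehec} J. Lehec, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 49}, 885 (2013).
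\bibitem{odonnell} R. O'Donnell, {\it Analysis of Boolean Functions} (Cambridge University
Press, 2014), Chap. 10.
\bibitem{bakry} D. Bakry, I. Gentil, and M. Ledoux, {\it Analysis and Geometry of Markov
Diffusion Operators} (Springer, 2014), Chap. 5. For the curvature, see G. W. Anderson,
A. Guionnet, and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge
University Press, 2010), App. F.
\bibitem{navascues} M. Navascu\'es and H. Wunderlich, Proc. R. Soc. A {\bf 466}, 881 (2010).
\bibitem{npa} M. Navascu\'es, S. Pironio, and A. Ac\'in, Phys. Rev. Lett. {\bf 98}, 010401 (2007).
\bibitem{kremer} I. Kremer, N. Nisan, and D. Ron, Comput. Complexity {\bf 8}, 21 (1999).
\bibitem{nayak} A. Nayak, in {\it Proc. 40th IEEE FOCS} (1999), p. 369.
\bibitem{bsst} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, IEEE Trans.
Inf. Theory {\bf 48}, 2637 (2002).
\bibitem{qrst} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, IEEE
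Trans. Inf. Theory {\bf 60}, 2926 (2014); M. Berta, M. Christandl, and R. Renner, Commun.
Math. Phys. {\bf 306}, 579 (2011).
\end{thebibliography}

\end{document}
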